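# The worst-case complexity of second- and higher-order methods for quasiconvex smooth unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**
We determine the exponent of the worst-case complexity (WCC) of driving the gradient norm of a quasiconvex function below $\epsilon$, when its $p$th derivative is Lipschitz continuous, $p\ge2$, and derivatives up to order $p$ are available. Complexity here means the number of evaluations needed by the best randomized method, uniformly in the dimension. It is $\epsilon^{-4/(4p+1)+o(1)}$ given a bound on the distance to a minimizer, and $\epsilon^{-4(p+1)/(4p+1)+o(1)}$ given a bound on the initial optimality gap. For second-order methods the exponents are $4/9$ and $4/3$. Thus convex sublevel sets suffice to beat the optimal nonconvex rate, but not to reach the convex one. The method attaining these bounds knows the problem constants and solves polynomial subproblems exactly. We do not bound its arithmetic cost.

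**KEYWORDS**
worst-case complexity, quasiconvex optimization, high-order methods, lower bounds

**AMS CLASSIFICATION**
90C26, 90C30, 90C60, 65K05

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and quasiconvex, that is, its sublevel sets are convex. We ask how many evaluations of $f$ and of its first $p$ derivatives are needed to find a point with $\|\nabla f(x)\|\le\epsilon$.

For nonconvex functions with a Lipschitz $p$th derivative, regularization methods take $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations [4, 21]. Carmon et al. [5] proved that no randomized method does better in high dimension.

The same methods become faster on convex functions. Garmanjani [11], building on [7, 12, 20], obtained the bound $\mathcal O(\epsilon^{-1})$ for the nonlinear stepsize control framework of Toint [22], which includes trust-region and cubic regularization methods. With a Lipschitz Hessian, methods of these types reach the order $\epsilon^{-1/2}$ [15, 21]. Acceleration [17] gives the optimal rate in function values [3], and Dvurechensky et al. [10] derived the corresponding gradient bounds for every $p$.

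The analysis in [11] uses convexity only to bound the optimality gap by the gradient norm. This raises the question of how much of the benefit of convexity is due to the shape of the sublevel sets alone.

Known results do not settle it. Normalized gradient methods give function value guarantees for quasiconvex problems [13, 19]. High-order extragradient methods give $\mathcal O(\epsilon^{-2/p})$ for a related residual under the weaker Minty condition [16]. The results for quasar-convex functions [2, 14] depend on a constant that quasiconvexity does not control. To our knowledge, the optimal WCC of second- and higher-order methods for (1) was not known.

We determine its exponent for every fixed $p\ge2$, for randomized methods and uniformly in $n$. The table lists exponents of $1/\epsilon$.

| Class | Distance to a minimizer bounded | Optimality gap bounded |
|---|---|---|
| Convex, upper bounds [10] | $2/(3p+1)$ | $2(p+1)/(3p+1)$ |
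| **Quasiconvex, upper and lower bounds** | $\mathbf{4/(4p+1)}$ | $\mathbf{4(p+1)/(4p+1)}$ |
| Nonconvex, upper and lower bounds [4, 5] | | $(p+1)/p$ |

Two obstacles arise in the upper bound when $p\ge2$. First, a Taylor model does not locate a supporting hyperplane accurately enough for long extrapolations. We obtain exact hyperplanes from an algorithmic version of the mean value inequality of Clarke and Ledyaev [8]. Second, the Hessian is not bounded, so sublevel sets can be arbitrarily thin. We therefore measure progress by the logarithm of the length of their chords.

Section 2 contains the assumptions and the separation procedure. The method is analyzed in Section 3, and the lower bound is proved in Section 4. Section 5 concludes.

**Notation.** Unmarked norms are Euclidean or induced by the Euclidean norm. The closed ball is $B(x,r)$, and $K(t)=\{x:f(x)\le t\}$. The Taylor polynomial of $f$ of degree $p$ at $x$ is $T_x$. Constants in $\mathcal O(\cdot)$ never depend on $f$ or $n$, and $\tilde{\mathcal O}(\cdot)$ also hides powers of logarithms. Throughout,

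$$\gamma=\frac{4p}{4p+1}.$$

## 2. The framework and some preliminary results

An *evaluation* at $x$ returns $T_x$. Only evaluations are counted, so any computation with known polynomials and known sets is free. A method *halts* as soon as it evaluates a point with $\|\nabla f(x)\|\le\epsilon$.

**Assumption 2.1.** *The function $f$ is $p$ times differentiable, and $\nabla^pf$ is Lipschitz continuous with a known constant $L$.*

**Assumption 2.2.** *The set $K(t)$ is convex for every $t$.*

**Assumption 2.3.** *For a known $M\ge1$, one of the following is known to hold.*

*(a) There is a minimizer $x_*$ with $\|x_0-x_*\|\le M(\epsilon/L)^{1/p}$.*

*(b) $f(x_0)-\inf f\le M\epsilon(\epsilon/L)^{1/p}$.*

Replacing $f(x)$ by $f(\lambda x)/(\epsilon\lambda)$ with $\lambda=(\epsilon/L)^{1/p}$, we assume from now on that $L=\epsilon=1$. Assumptions 2.1 and 2.2 are in force throughout Sections 2 and 3. They give

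$$|f(y)-T_x(y)|\le\|y-x\|^{p+1},\qquad \|\nabla f(y)-\nabla T_x(y)\|\le\|y-x\|^p, \tag{2}$$

$$f(y)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\le0. \tag{3}$$

The first lemma follows from the equivalence of norms in finite dimension.

**Lemma 2.1.** *There is $c_p\ge1$ with the following property. If a bivariate polynomial of degree at most $p$ is bounded by $1$ in absolute value on the triangle with vertices $(0,0),(1,0),(0,1)$, then its partial derivatives are bounded by $c_p$ on $[-2,2]^2$. In particular, the analogous statement holds in one variable for the intervals $[0,1]$ and $[-2,2]$.*

We represent a segment by its pair of endpoints $\xi=(x_1,x_2)\in\mathbb R^{2n}$, and put

$$F(\xi)=\max\{f(x_1),f(x_2)\},\qquad F_\xi(y_1,y_2)=\max\{T_{x_1}(y_1),T_{x_2}(y_2)\}.$$

By (2), $|F(\zeta)-F_\xi(\zeta)|\le\|\zeta-\xi\|^{p+1}$.

Let $Z\subset\mathbb R^{2n}$ be a known nonempty compact convex set. A *separator of $Z$ at level $t$* is a closed convex set $\Pi\supseteq K(t)$ with $Z\cap(\Pi\times\Pi)=\emptyset$. For $h\ge0$, define

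$$Z_h(\xi)=e^{-h}\xi+(1-e^{-h})Z.$$

This set has diameter at most $h\operatorname{diam}Z$. By convexity,

$$\zeta\in Z_h(\xi)\ \Longrightarrow\ Z_{h'}(\zeta)\subseteq Z_{h+h'}(\xi). \tag{4}$$

The next lemma is our algorithmic form of the inequality in [8].

**Lemma 2.2.** *Let $F(\xi)\le t$, $0<h_0\le1$ and $H\ge\operatorname{diam}(Z\cup\{\xi\})$. Let $\omega>0$ satisfy $\omega\ge8(h_0\operatorname{diam}Z)^{p+1}$. With $\mathcal O(\log(2+H+1/\omega))$ evaluations one can find either $\zeta\in Z_{h_0}(\xi)$ with $F(\zeta)\le t+\omega$, or a separator of $Z$ at level $t$.*

*Proof.* Put $e(h)=(h\operatorname{diam}Z)^{p+1}$. By minimizing a model centred at any point of a set $Z_h(\cdot)$, we find a point of that set whose value is within $2e(h)$ of the minimum of $F$ there. Call it an approximate minimizer. Finding and evaluating it takes four evaluations.

Call $(\xi,h,\alpha,\beta)$ a *bracket* if $F(\xi)\le\alpha$ and $F\ge\beta$ on $Z_h(\xi)$. Its *slope* is $(\beta-\alpha)/h$. If the approximate minimizer on $Z_{h_0}(\xi)$ has value at most $t+\omega$, we return it. Otherwise $(\xi,h_0,t+\omega/4,t+3\omega/4)$ is a bracket.

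Given a bracket, let $\zeta$ be an approximate minimizer on $Z_{h/2}(\xi)$, and let $c=(\alpha+\beta)/2$. By (4), a new bracket is

$$(\zeta,h/2,c,\beta)\ \text{ if }F(\zeta)\le c,\qquad (\xi,h/2,\alpha,c-2e(h/2))\ \text{ otherwise}.$$

Denote the successive brackets by $(\xi_j,h_j,\alpha_j,\beta_j)$. The total loss of slope is at most

$$\sum_{j\ge1}\frac{2e(h_j)}{h_j}\le\frac{2e(h_0)}{h_0}\le\frac{\omega}{4h_0}.$$

Hence every slope is at least $\omega/4$, and $\alpha_j\ge t+\omega/4$.

Stop at the first $J$ with $h_J^pH^{p+1}\le\omega/16$. Write $G=F_{\xi_J}=\max\{G_1,G_2\}$. After lowering $\beta_J$ by $(h_JH)^{p+1}$, we have a bracket for $G$ with slope at least $\omega/8$. Continue halving indefinitely for $G$, now with exact minimization. This requires no evaluations and preserves the slope.

The points $\xi_j$ converge to some $\xi^*=(x_1^*,x_2^*)$ within $h_JH$ of $\xi_J$. The sets $Z_{h_j}(\xi_j)$ shrink to $\xi^*$, so $G(\xi^*)\ge t+\omega/4$. For each $z=(z_1,z_2)\in Z$ and $j\ge J$,

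$$G\big(\xi_j+(1-e^{-h_j})(z-\xi_j)\big)-G(\xi_j)\ge h_j\omega/8.$$

Some index $i\in\{1,2\}$ attains the maximum in the first term for infinitely many $j$. In the limit, $G_i(\xi^*)=G(\xi^*)$ and $\langle\nabla G_i(\xi^*),z-\xi^*\rangle\ge\omega/8$. By (2) and the choice of $J$,

$$f(x_i^*)\ge t,\qquad \langle\nabla f(x_i^*),z_i-x_i^*\rangle\ge\omega/16.$$

Evaluate at $x_1^*$ and $x_2^*$. Intersect the halfspaces $\{y:\langle\nabla f(x_i^*),y-x_i^*\rangle\le0\}$ over those $i$ with $f(x_i^*)\ge t$. By (3), the result is a separator. □

We now accelerate this procedure. The use of contractions and small balls is related to [6, 9].

**Lemma 2.3.** *Let $F(\xi)\le t$, $1\le\mu\le\varrho\le H$, $\operatorname{diam}Z\le\varrho$ and $\operatorname{diam}(Z\cup\{\xi\})\le H$. Let $k\ge1$ be an integer. With*

$$\mathcal O\Big(k\,(\varrho/\mu)^{2(p+1)/(3p+1)}\log(2kH)\Big)$$

*evaluations one can find either $\zeta\in Z_k(\xi)$ with $F(\zeta)\le t+\mu^{p+1}$, or a separator of $Z$ at level $t$.*

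*Proof.* Set

$$N=\big\lceil(\varrho/\mu)^{2(p+1)/(3p+1)}\big\rceil,\qquad \omega=\frac{\mu^{p+1}}{Nk},\qquad r=\frac N2\Big(\frac\omega8\Big)^{1/(p+1)}.$$

Start with $\zeta=\xi$, $\Pi=\mathbb R^n$ and any $v\in Z$. Write $Z'=Z\cap(\Pi\times\Pi)$. After $i$ successful iterations, apply Lemma 2.2 to the point $\zeta$, the set $Z'\cap B(v,r)$, the level $t+i\omega$ and $h_0=1/N$.

If it returns a point, the iteration is successful and this point replaces $\zeta$. By (4), $Nk$ successful iterations produce the required point.

If it returns a separator, intersect $\Pi$ with it. We still have $\Pi\supseteq K(t)$, and the new $Z'$ misses $B(v,r)$. If $Z'$ is empty, return $\Pi$. Otherwise project $v$ onto $Z'$. This decreases $\|v-z\|^2$ by at least $r^2$ for every $z\in Z'$. The sets $Z'$ are nested, so the number of projections is at most

$$\frac{\varrho^2}{r^2}=4(8k)^{2/(p+1)}\,\frac{\varrho^2}{\mu^2}\,N^{-2p/(p+1)}\le32kN. \qquad\square$$

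## 3. WCC of a chord method for minimizing quasiconvex functions

Fix $\theta\in(\gamma,1)$. Choose $\eta>0$ so small that

$$\gamma p+(1+\eta)(p+1)<2p+1,\qquad (1+\eta)\big(\gamma p+\theta(p+1)\big)<\theta(2p+1), \tag{5}$$

and set $m=\lceil10^{1/\eta}\rceil$. In this section, constants and the word "large" depend only on $p$ and $\theta$.

The method consists of two procedures that call each other. Unless it halts, $\mathrm{Descend}(x,\ell)$, with $\ell\ge1$, returns a point $y$ such that

$$f(y)\le f(x)-\ell,\qquad \|y-x\|\le5\ell^{1+\eta}. \tag{6}$$

The procedure $\mathrm{Ball}(x,D)$ seeks a point whose value is at most $1$ above the minimum of $f$ on the trust region $B(x,D)$.

**Algorithm 3.1** ($\mathrm{Ball}(x,D)$).

**Step 0** Set $X=B(x,3D)$ and

$$\mu=D^{1/(2p+1)},\quad \delta=\mu^{1+\gamma p},\quad s=\mu^{p+1},\quad E=(3D)^{p+1},\quad \Lambda=\log(8c_pE),\quad \kappa=\frac{\mu}{128c_p\delta\Lambda}.$$

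**Step 1** Let $N=\lceil(4mD/\delta)^2\rceil$ and $x_1=x$. For $j\le N$, put $u_j=\nabla f(x_j)/\|\nabla f(x_j)\|$, and let $x_{j+1}$ be the projection of $x_j-Du_j/\sqrt N$ onto $B(x,D)$. Draw $j$ uniformly from $\{1,\dots,N\}$, and set $\bar x=x_j$, $u=u_j$.

**Step 2** Let $w$ be whichever of $\bar x$ and a minimizer of $T_x$ on $X$ has the smaller value of $f$. Set $t_0=f(w)$ and $\Pi=\{y:\langle u,y-\bar x\rangle\le0\}$. Let $\bar a$ be the greatest length of a segment in $X$, parallel to $u$, on which $|T_x-t_0|\le4E$. A *chord* is a pair $(y,y+au)$ with $0<a\le\bar a$. Its *merit* is

$$q(y,y+au)=\frac{\|y-x\|^2}{D^2}+\frac{\langle u,\bar x-y\rangle}{\delta}+\frac1\Lambda\log\frac{\bar a}{a}.$$

**Step 3** Let $q_\Pi$ be the infimum of $q$ over the chords in $\Pi\times\Pi$, with $\inf\emptyset=\infty$. If $q_\Pi>3$, return $w$. Otherwise let $Z$ be the set of these chords with $q\le q_\Pi+\kappa$.

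**Step 4** Set $\tau=f(w)$, and replace $w$ by $\mathrm{Descend}(w,4s)$.

**Step 5** Apply Lemma 2.3 to $Z$ with $\xi=(w,w)$, $t=f(w)$ and $k=\lceil3\log D\rceil$. If it returns a separator, intersect $\Pi$ with it and go to Step 3.

**Step 6** Otherwise it returns a pair $(y,y')$. Replace $w$ by a minimizer of $T_{y'}$ on $B(y',\mu)$, and go to Step 5.

**Algorithm 3.2** ($\mathrm{Descend}(x,\ell)$). Let $\ell_0\ge m$ be a large constant.

**Step 1** If $\ell\le\ell_0$, take $\lceil16\ell\rceil$ *local steps* and return the last point. A local step replaces $x$ by a minimizer of $T_x(y)+\frac12\|y-x\|$ on $B(x,1/4)$, and evaluates there.

**Step 2** Compute $y=\mathrm{Ball}(x,\ell^{1+\eta})$. If $f(y)\le f(x)-\ell$, return $y$.

**Step 3** Starting from $x$, apply $\mathrm{Descend}(\cdot,\ell/m)$ successively $2m$ times, and return the last point.

We first analyze Algorithm 3.1 for large $D$, assuming (6) for the calls in Step 4. By (2) and Step 2,

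$$|f-T_x|\le E\quad\text{and}\quad f\ge t_0-2E\qquad\text{on }X. \tag{7}$$

In particular $\bar a>0$, by continuity of $T_x$ near the initial $w$.

For a chord in $\Pi\times\Pi$, all three terms of $q$ are nonnegative and the second is at least $a/\delta$. Thus $Z$ is nonempty, compact and convex, and

$$\|y-x\|\le2D,\quad a\le4\delta\qquad\text{for all }(y,y+au)\in Z. \tag{8}$$

The next lemma confines the relevant chord lengths to a range polynomial in $D$, however thin the sublevel sets are.

**Lemma 3.1.** *Every segment in $K(t_0)\cap X$ parallel to $u$ has length at most $\bar a$. If $z\in K(t_0)\cap B(x,D)$, then $f(z+e^{-\Lambda}\bar au)\le f(z)+1$.*

*Proof.* The first claim follows from (7). For the second, let $[y,y+\bar au]$ be a segment attaining $\bar a$. On it, $f\le t_0+5E$. By quasiconvexity, the same holds on the triangle spanned by this segment and $z$. By (7), $|T_x-t_0|\le6E$ on that triangle.

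Apply Lemma 2.1 to $(\alpha,\beta)\mapsto T_x(y+\alpha\bar au+\beta(z-y))-t_0$, and use the gradient estimate in (2). Since $\bar a\le6D$, for $\alpha=e^{-\Lambda}$ we get

$$f(z+\alpha\bar au)-f(z)\le6c_pE\alpha+\alpha\bar a(3D)^p\le8c_pE\alpha=1.\qquad\square$$

The central observation is that a chord of nearly optimal merit, lying well below the level $\tau$, must have a much lower point near one of its ends.

**Lemma 3.2.** *Suppose that on entering Step 5 we have $K(\tau)\subseteq\Pi$, $\tau\le t_0$, $w\in B(x,4D)$ and $\sigma:=\tau-f(w)\ge4s$. If Step 6 follows, its new point $w$ lies in $X$ and satisfies $\tau-f(w)\ge2\sigma$.*

*Proof.* Put $\lambda=e^{-k}\le D^{-3}$. For some $(z,z+au)\in Z$,

$$(y,y')=\lambda(w,w)+(1-\lambda)(z,z+au),\qquad F(y,y')\le\tau-\sigma+s.$$

Hence $\|y-z\|\le6D\lambda$, and $y'=y+a'u$ with $a'=(1-\lambda)a$. By (8), $y$ and $B(y',\mu)$ lie in $X$ for large $D$.

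Suppose that $f\ge\tau-3\sigma$ on $B(y',\mu)$, and let $d=\min\{a',\mu\}$. On the segment $[y'-du,y']$ we have $f\le\tau$, and therefore $|T_{y'}-\tau|\le4\sigma$. Put $y''=y'+du/(8c_p)$. Lemma 2.1 and (2) give

$$f(y'')\le f(y')+\sigma/2+s\le\tau.$$

Thus $[y,y'']\subseteq K(\tau)\cap X$. By Lemma 3.1, $(y,y'')$ is a chord in $\Pi\times\Pi$.

Its length is at least $(1-\lambda)\big(1+\mu/(32c_p\delta)\big)a$. The first two terms of $q$ together are $7$-Lipschitz on $X$. Consequently, for large $D$,

$$q(y,y'')\le q(z,z+au)+42D\lambda+2\lambda-\frac{\mu}{64c_p\delta\Lambda}\le q_\Pi-\kappa+44D^{-2}<q_\Pi.$$

This is a contradiction. Hence $f<\tau-3\sigma$ somewhere in $B(y',\mu)$. By (2), the new point has value at most $\tau-3\sigma+2s\le\tau-2\sigma$. □

**Lemma 3.3.** *Algorithm 3.1 makes $\tilde{\mathcal O}(\mu^{\gamma p})$ calls to $\mathrm{Descend}(\cdot,4s)$ and $\tilde{\mathcal O}(D^\gamma)$ further evaluations. Any point it returns lies in $B(x,4D)$. The probability that it returns a point with value above $1+\min_{B(x,D)}f$ is at most $1/(4m)$.*

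*Proof.* Initially $q_\Pi\ge0$, and each return to Step 3 increases $q_\Pi$ by at least $\kappa$. Step 4 is therefore executed at most $1+3/\kappa=\tilde{\mathcal O}(\mu^{\gamma p})$ times. By (5) and (6), the displacements in all these executions total at most $D$.

It follows by induction that the hypotheses of Lemma 3.2 always hold. Indeed, Steps 2 and 6 place $w$ in $X$, so $w$ stays in $B(x,4D)$. The value $f(w)$ never increases, and $K(f(w))\subseteq\Pi$ is preserved. By Lemma 3.2 and (7), Step 6 is executed $\mathcal O(\log D)$ times between consecutive visits to Step 3.

To bound the diameter of $Z$, take two of its chords, with first endpoints $y_1$ and $y_2$. Their midpoint has merit at most $q_\Pi+\kappa-\|y_1-y_2\|^2/(4D^2)$. Hence $\|y_1-y_2\|\le2D\sqrt\kappa$. Using (8) and $\delta^3\le D^2\mu$,

$$\operatorname{diam}Z\le4D\sqrt\kappa+4\delta\le\varrho:=8D\sqrt{\mu/\delta}.$$

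Since $\varrho/\mu=8\mu^{2p(3p+1)/(4p+1)}$, each execution of Step 5 costs $\tilde{\mathcal O}(\mu^{\gamma(p+1)})$, with $H=12D$. The total is $\tilde{\mathcal O}(\mu^{\gamma(2p+1)})=\tilde{\mathcal O}(D^\gamma)$. Step 1 costs $\mathcal O((D/\delta)^2)=\mathcal O(D^\gamma)$.

Finally, let $z$ minimize $f$ on $B(x,D)$. As in [19], summing

$$\|x_{j+1}-z\|^2\le\|x_j-z\|^2-\frac{2D}{\sqrt N}\langle u_j,x_j-z\rangle+\frac{D^2}N$$

gives $\sum_j\langle u_j,x_j-z\rangle\le D\sqrt N$. The terms are nonnegative by (3). By Markov's inequality, $\langle u,\bar x-z\rangle\le\delta$ with probability at least $1-1/(4m)$.

Suppose this holds and the returned point has $f(w)>f(z)+1$. By Lemma 3.1, the chord $(z,z+e^{-\Lambda}\bar au)$ has both ends in $K(f(w))\subseteq\Pi$. Its merit is at most $3$, which contradicts Step 3. □

We can now prove the upper bound.

**Theorem 3.4.** *Let Assumptions 2.1–2.3 hold. For every $\theta>\gamma$, a randomized method finds a point with $\|\nabla f(x)\|\le\epsilon$ in an expected number of evaluations at most $CM^\theta$, where $C$ depends only on $p$ and $\theta$.*

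*Proof.* We may assume $\theta<1$. If a local step ends inside its ball, the new point $y$ has $\|\nabla T_x(y)\|\le1/2$, and the method halts by (2). Otherwise $f$ decreases by at least $1/8-4^{-p-1}\ge1/16$.

We prove by induction that $\mathrm{Descend}(x,\ell)$ satisfies (6), and that its expected cost is at most

$$C_0\,\ell^\theta(1+2m\pi), \tag{9}$$

where $\pi$ is the probability that the call halts. For $\ell\le\ell_0$, both claims hold if $C_0\ge1$ is large enough. For $\ell>\ell_0$, all recursive calls have parameters in $[1,\ell/2]$, so the induction is well founded.

Put $D=\ell^{1+\eta}$. A point returned in Step 2 satisfies (6) by Lemma 3.3. A point returned in Step 3 lowers $f$ by at least $2\ell$, and lies within $10m(\ell/m)^{1+\eta}\le D$ of $x$. This proves (6).

Let $\pi_2$ and $\pi_3$ be the probabilities of halting in Steps 2 and 3. We consider two cases.

a) If $\min_{B(x,D)}f\le f(x)-2\ell$, then Step 3 is entered with probability at most $1/(4m)$, by Lemma 3.3.

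b) Otherwise Step 3 cannot return a point, so it halts whenever it is entered.

In both cases Step 3 is entered with probability at most $1/(4m)+\pi_3$. Apply (9) to each recursive call, conditionally on the past. The expected cost is at most

$$\tilde{\mathcal O}(D^\gamma)+C_0(4s)^\theta\big(\tilde{\mathcal O}(\mu^{\gamma p})+2m\pi_2\big)+C_0(\ell/m)^\theta\big(\tfrac12+4m\pi_3\big).$$

By (5), $D^\gamma$ and $s^\theta\mu^{\gamma p}$ are smaller than $\ell^\theta$ by a positive power of $\ell$. Also $4s\le\ell$ and $m^\theta\ge2$. Thus (9) follows once $\ell_0$ is large, independently of $C_0$.

Under Assumption 2.3(b), $\mathrm{Descend}(x_0,M+1)$ cannot return. It therefore halts, at expected cost $\mathcal O(M^\theta)$.

Under Assumption 2.3(a), enlarge $M$ to a constant if necessary. Run $\mathrm{Ball}(x_0,M)$ followed by $17$ local steps. By Lemma 3.3 and (9), this has expected cost $\mathcal O(M^\theta)$ and halts with probability at least $3/4$. Repeat independently until it halts. □

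## 4. A matching lower bound

We construct a shrinking family of convex sets indexed by a time $t$. The objective is essentially minus the time at which a point leaves the family.

The sets are rounded orthants whose faces advance block by block. Slowly moving faces produce large gradients, which Lemma 3.2 could exploit. Convex *guard* functions speed up those faces at points whose relevant coordinates have not yet advanced. The guards use shifted maxima of coordinates, as in [1, 18].

Fix an integer depth $\nu\ge2$. Let $b$ be a large integer, and put $N=b^\nu$. We write $A\lesssim B$ if $A\le b^CB$ for all $b\ge b_0(p,\nu)$, where **$C$ depends only on $p$**. Symbols from Section 3 are not reserved here. For real $s\ge1$, define

$$\ell_s=s^{1/\gamma},\qquad r_s=\frac{\ell_s}{\sqrt s},\qquad \mu_s=\ell_s^{1/(p+1)},\qquad m_s=s^{p/(p+1)},\qquad \rho_s=m_s\mu_s.$$

Comparing exponents gives, for large $b$,

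$$\rho_s=r_{sm_s},\qquad \mu_s\le r_s\le s\le\rho_s,\qquad b^{1/2}\le r_{bs}/r_s\le b^{3/4},\qquad \rho_{bs}\ge8b\rho_s. \tag{10}$$

The first identity is where the value of $\gamma$ enters.

Fix a smooth convex function $\chi$ with $\chi(v)=0$ for $v\le0$ and $\chi(v)=v-1$ for $v\ge2$. We also need a smooth maximum.

**Lemma 4.1.** *In every dimension there is a smooth convex function $\operatorname{smax}$, nondecreasing in each variable, with $|\operatorname{smax}-\max|\le1$. Its derivatives of order $j\ge1$ are bounded by constants depending only on $j$. Entries that remain at least $2$ below another entry do not affect its value.*

*Proof.* Take a smooth even function $\varphi$ supported in $[-1,1]$ with $\int\varphi^2=1$. Put $\Phi(y)=\prod_i\varphi(y_i)$, and convolve $\max$ with $\Phi^2$. Only the derivative bounds need proof.

Since $\max$ is $1$-Lipschitz, it suffices to bound $\|\partial_h^{j-1}(\Phi^2)\|_{L^1}$ for unit vectors $h$. By the Leibniz rule and Cauchy–Schwarz, it then suffices to bound $\|\partial_h^k\Phi\|_{L^2}^2$ for $k<j$. By Plancherel's theorem this equals $\mathbb E\langle h,\omega\rangle^{2k}$, where the $\omega_i$ are independent with the even density $|\hat\varphi|^2$. Expanding the power bounds it by $(2k-1)!!\,\mathbb E\omega_1^{2k}$. □

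**Blocks and times.** For each $s\in\{b,b^2,\dots,N\}$, partition $\{1,\dots,N\}$ into consecutive *blocks* of size $s$. The block of size $N$ is the *root*. The *children* of a block are its $b$ parts of the next size, which are singletons when $s=b$. We write $\ell_P$ for $\ell_{|P|}$, and similarly for the other scales.

Each block $P$ has a closed time interval $I_P$. The root has $[0,\bar t]$. The interval $I_P$ consists, in order, of:

- an *opening phase*;
- for each child $Q$ in increasing order, the interval $I_Q$ (empty for a singleton) followed by the *closing phase of $Q$*;
- a *final phase*.

Each of these $b+2$ phases has length $\ell_P$. Hence $\ell_P\le|I_P|\le\nu(b+2)\ell_P$. The *life* of a nonroot block is its interval together with its closing phase. The life of the root is $\mathbb R$.

**Faces.** For $i\in P$, choose a nondecreasing function $u_{P,i}(t)$ as follows.

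- It lies in $[-2,-1]$ from the end of the opening phase of $P$ until the closing phase of the child containing $i$ begins. It is at least $2b$ once that phase ends.
- For nonroot $P$, it is at most $3b$. It equals $-\infty$ up to the start of $I_P$, and is smooth afterwards, with limit $-\infty$ at that start.
- For the root, it is smooth on $\mathbb R$, and independent of $i$ for $t\le0$.
- It satisfies

$$u_{P,i}'\gtrsim\ell_P^{-1},\qquad |u_{P,i}^{(j)}|\lesssim\ell_P^{-j}\quad(1\le j\le p+1). \tag{11}$$

For the root, (11) is required everywhere. For other blocks, it is required at those times in the life of $P$ when $u_{P,i}\ge-b^2$. On these ranges one can smooth piecewise linear functions with slopes between $b^{-3}/\ell_P$ and $b^3/\ell_P$.

**Guards.** For a nonroot block $J$ of size $s$ with first index $j_0$, and $y\in\mathbb R^N$, put

$$F_J(y)=\chi\Big(5+\frac1{4s}\operatorname{smax}\big(-4sy_i/\rho_s-4(i-j_0)\big)_{i\in J}\Big),\qquad C_J(y)=\chi\big(7+\operatorname{smax}(-y_i/\rho_s)_{i\in J}\big).$$

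Then $0\le F_J\le C_J$, and

$$\min_{i\in J}y_i\le\rho_s\ \Rightarrow\ F_J\ge1,\qquad \min_{i\in J}y_i\ge8\rho_s\ \Rightarrow\ C_J=0. \tag{12}$$

For $1\le j\le p+1$,

$$\|\nabla^jF_J\|\lesssim s^{j-1}\rho_s^{-j}\le\mu_s^{-j},\qquad \|\nabla^jC_J\|\lesssim\rho_s^{-j}. \tag{13}$$

Choose smooth nondecreasing functions $\alpha_J\ge\beta_J$ that rise from $0$ to $1$ within $I_J$, with $j$th derivatives $\lesssim\ell_J^{-j}$ in absolute value. We require $\alpha_J'\gtrsim\ell_J^{-1}$ between the opening and final phases, and $\beta_J=0$ until the final phase. Set

$$g_J(y,t)=b^{-4}\mu_J\big[(\alpha_J-\beta_J)F_J+\beta_JC_J\big],\qquad E_P=\sum_{\text{nonroot }J\subseteq P}g_J.$$

**The convex sets.** Define $w_P=(w_{P,i})_{i\in P}$ and $\Psi$ by

$$w_{P,i}=\exp\big(-b+\chi(u_{P,i}(t)-y_i/r_P)\big),\qquad \psi_P=\|w_P\|_1+e^{E_P/r_P}\|w_P\|,\qquad \Psi=\sum_P\psi_P.$$

We call $u_{P,i}(t)-y_i/r_P$ the *argument* of the face $(P,i)$, and take $\chi(-\infty)=0$.

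The function $\Psi$ is smooth, nondecreasing in $t$ and nonincreasing in each $y_i$. It is convex in $y$, because $E_P$, $\log w_{P,i}$ and $\log\|w_P\|$ are convex.

**Lemma 4.2.** *Suppose that $\Psi(y,t)\le1$.*

*(a) After the opening phase of $P$, $y_i\ge-(b+3)r_P$ for $i\in P$. After the closing phase of a child $Q$ of $P$, $y_i\ge(b-1)r_P$ for $i\in Q$.*

*(b) If the face $(P,i)$ has nonnegative argument, then $t$ is in the life of $P$ and (11) holds.*

*(c) Among nonroot blocks $J$ of size $s$ whose intervals have started, at most $bm_s$ have $C_J(y)>0$, and all have $C_J(y)\le b^2$. Moreover, $E_P\le r_P$ for every $P$.*

*Proof.* From $w_{P,i}\le1$ we get

$$y_i\ge(u_{P,i}(t)-b-1)r_P, \tag{14}$$

which gives (a).

Let $P$ be a nonroot block whose interval has started. Part (a) for its parent gives $-y_i/r_P\le(b+3)b^{3/4}\le b^2-8$ for $i\in P$. So the argument is negative if $u_{P,i}<-b^2$, and also $C_P\le b^2$. After the life of $P$, the argument is at most $3b-(b-1)b^{1/2}<0$. This proves (b).

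The count in (c) is trivial if $N<sm_s$. Otherwise let $S$ be the least block size with $S\ge sm_s$. If the interval of a block of size $S$ has ended, all its coordinates are at least $(b-1)r_S\ge8\rho_s$, by (a) and (10). By (12), the blocks being counted all lie in the single block of size $S$ whose interval contains $t$. Their number is at most $S/s\le bm_s$.

Thus $E_P\le b^{-1}\sum_s\mu_s\min\{m_s,|P|/s\}$. Each summand is at most $r_P$, since $\mu_sm_s=r_{sm_s}$, $r_s$ increases and $r_s/s$ decreases. There are at most $\nu\le b$ summands. □

**Lemma 4.3.** *The equation $\Psi(y,\tau(y))=1$ defines a smooth function $\tau$ on $\mathbb R^N$. It is nondecreasing in each variable, $-\tau$ is quasiconvex, and*

$$\|\nabla\tau(y)\|\gtrsim1,\qquad \|\nabla^j\tau(y)\|\lesssim\mu_N^{p+1-j}\quad(1\le j\le p+1).$$

*At $(y,\tau(y))$, some face has positive argument.*

*Proof.* For very negative $t$ we have $\Psi\le2\nu Ne^{-b}<1$, while $\Psi\to\infty$ as $t\to\infty$. Fix any $(y,t)$ with $\Psi=1$.

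Let $\sigma$ be the least size of a nonroot block $J^*$ with $t\in I_{J^*}$ and $C_{J^*}(y)>0$. Put $\sigma=N$ if there is none. Write $\mu=\mu_\sigma$ and $\ell=\ell_\sigma$. By a *scaled derivative* of a function $g$ we mean a derivative at $v=0$, of order between $1$ and $p+1$, of

$$v\mapsto g(y+v\mu h,\ t+v\ell h_0),\qquad \|h\|\le1,\ |h_0|\le1.$$

*Guards.* We claim that the scaled derivatives of every $E_P$ are $\lesssim\mu$ in absolute value. A guard contributes nothing if its interval has not started or if $C_J(y)=0$.

At most $\nu$ of the other guards have $t\in I_J$, and their sizes are at least $\sigma$. Since $\ell/\ell_J\le\mu/\mu_J\le1$, (13) bounds the scaled derivatives of each by $\lesssim\mu_J(\mu/\mu_J)=\mu$.

The remaining guards have ended, and equal $b^{-4}\mu_sC_J$. If there is one of size $s$, then $\sigma\lesssim sm_s$. This is clear if $N\le bsm_s$. Otherwise, take the nonroot block $Q\supset J$ of size $S$ from the proof of Lemma 4.2. It has $t\in I_Q$ and a coordinate below $8\rho_s\le\rho_S$, so $\sigma\le S$ by (12).

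It follows that $\mu\le r_\sigma\lesssim\rho_s$. The ended guards of size $s$ therefore contribute $\lesssim m_s\mu_s(\mu/\rho_s)=\mu$ in total. This proves the claim.

*Upper estimates.* Call $P$ *active* if $\max_iw_{P,i}\ge e^{-b/2}$. By Lemma 4.2(b), at most $2\nu$ blocks are active.

Each active block has $|P|\ge\sigma/b$. This is trivial for the root and its children. Any other active $P$ has a coordinate at most $3br_P\le\rho_{b|P|}$, and $t$ lies in the interval of its parent. Thus (12) gives $\sigma\le b|P|$.

For active $P$, both $\mu/r_P$ and $\ell/\ell_P$ are therefore $\lesssim1$. By (11), the scaled derivatives of $\log w_{P,i}$ are $\lesssim\mu|h_i|/r_P+\ell/\ell_P$. Derivatives of log-sum-exp are cumulants, and are bounded in terms of the maximum norm of the increments. Hence the scaled derivatives of $E_P/r_P+\log\|w_P\|$ are $\lesssim\mu/r_P+\ell/\ell_P$.

By the chain rule, Cauchy–Schwarz and $E_P\le r_P$, the scaled derivatives of $\psi_P$ are

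$$\lesssim V_P:=\frac{\mu\|w_P\|}{r_P}+\frac{\ell\|w_P\|_1}{\ell_P}.$$

Let $V$ be the sum of $V_P$ over active blocks. There are fewer than $N$ blocks, so one has $\|w_P\|_1\ge1/(4N)$. That block is active, and $V\ge N^{-\mathcal O(1)}$. Inactive blocks contribute at most $e^{-b/2}N^{\mathcal O(1)}$ to any scaled derivative, which is less than $V$ for large $b$. Thus all scaled derivatives of $\Psi$ are $\lesssim V$.

*Lower estimates.* In an active block, the faces with argument below $2$ have $w_{P,i}\le e^{1-b}$. The other faces therefore carry at least half of both norms of $w_P$, and $\chi'=1$ on them. This gives

$$\|\nabla_y\psi_P\|\ge\frac{\|w_P\|}{2r_P},\qquad \partial_t\psi_P\gtrsim\frac{\|w_P\|_1}{\ell_P}. \tag{15}$$

We show that $\ell\,\partial_t\psi_P\gtrsim V_P$ in two cases.

a) If $|P|\le b\sigma$, this follows from (15), because $\ell/\ell_P\gtrsim1\gtrsim\mu/r_P$.

b) Otherwise $J^*$ exists. The time $t$ is interior to the interval of its ancestor of size $|P|$, and lies in the life of $P$. That ancestor must therefore be $P$. The parent $J$ of $J^*$ is then a nonroot block in $P$, and $t$ lies between its opening and final phases. It has a coordinate below $8\rho_\sigma\le\rho_{b\sigma}$, so $F_J\ge1$. Hence $\ell\,\partial_tE_P\gtrsim\mu$, which supplies the first term of $V_P$.

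*Conclusion.* We have $\ell\,\partial_t\Psi\gtrsim V>0$ at every solution, so $\tau$ is unique and smooth. It is nondecreasing, and the sets $\{\tau\ge t\}=\{\Psi(\cdot,t)\le1\}$ are convex. Implicit differentiation in the scaled variables gives

$$\|\nabla^j\tau\|\lesssim\ell\mu^{-j}=\mu^{p+1-j}\le\mu_N^{p+1-j}.$$

Finally, $\|w_P\|_1/\ell_P\le\|w_P\|/r_P$ and $\mu\le\ell$. All partial derivatives in $y$ have the same sign, so (15) yields

$$\partial_t\Psi\lesssim V/\ell\le2\sum_{P\text{ active}}\|w_P\|/r_P\lesssim\|\nabla_y\Psi\|.$$

Hence $\|\nabla\tau\|\gtrsim1$. □

The next lemma shows that the coordinates are revealed one at a time.

**Lemma 4.4.** *If $k<N$ and $|y_i|\le1/4$ for all $i>k$, then $\tau(y)<\bar t$ and $\tau(y)=\tau(y_1,\dots,y_{k+1},0,\dots,0)$.*

*Proof.* Let $t_k$ be the end of the closing phase of the singleton $\{k+1\}$. By Lemma 4.2(a), $\tau<t_k$ at both points. It suffices to show that $\Psi(\cdot,t)$ agrees at the two points for $t<t_k$.

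For $i>k+1$ we have $u_{P,i}(t)\le-1$, so the argument of $(P,i)$ is negative. A guard that has started and contains such an $i$ also contains $k+1$, and has $\beta_J(t)=0$. Since $\rho_s\ge s$, entry $i$ in $F_J$ is at least $2$ below entry $k+1$. By Lemma 4.1, it has no effect. □

**Theorem 4.5.** *Let $0<\theta<\gamma$, and let $M$ be large in terms of $p$ and $\theta$. There is a dimension $n$ with the following property. For every randomized method, some $f$ satisfies Assumptions 2.1, 2.2 and both parts of Assumption 2.3, and with probability at least $1/2$ the first $\lfloor M^\theta\rfloor$ evaluated points all have $\|\nabla f\|>\epsilon$. Moreover, every stationary point of this $f$ is a global minimizer.*

*Proof.* We embed $\tau$ by a random rotation, following [5, 23]. The first coordinate is used to neutralize distant queries. Put

$$c=r_N\max\{3b,\ \max_iu_{\mathrm{root},i}(3\bar t)\}\lesssim r_N,\qquad c'=c+10\rho_N,\qquad A=2c'\sqrt N.$$

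For orthonormal $U_2,\dots,U_N\in\mathbb R^n$, define

$$y_1(x)=c'+A-A\chi(\|x\|/A-1),\qquad y_i(x)=\langle U_i,x\rangle\ \ (i\ge2),$$

$$f(x)=\bar t\,\chi\big(3-\tau(y(x))/\bar t\big),\qquad x_0=0.$$

*Class membership.* Since $y_1$ is concave, Lemma 4.3 shows that $f$ is quasiconvex. For $1\le j\le p+1$ we have $\|\nabla^jy\|\lesssim\mu_N^{1-j}$ and $\|\nabla^j(\tau/\bar t)\|\lesssim\mu_N^{-j}$. The chain rule gives $\|\nabla^{p+1}f\|\lesssim\bar t/\ell_N\lesssim1$.

Since $\Psi(y(0),0)<1$, we have $f(0)\le3\bar t\lesssim\ell_N$. At $x_*=c\sum_iU_i$, no face has positive argument for $t\le3\bar t$. Lemma 4.3 then gives $\tau>3\bar t$. Thus $f(x_*)=0=\min f$, and $\|x_*\|\lesssim\ell_N$.

*Gradients.* Suppose $\tau(y(x))\le3\bar t$. Let $g=\nabla\tau(y(x))\ge0$ and $G=\nabla(\tau\circ y)(x)$. A coordinate $y_i>c'$ affects no face. It affects no guard either: it is dominated in the smooth maximum, or else that guard vanishes. Hence $g_i=0$ for such a coordinate.

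If $g_1=0$, then $\|G\|=\|g\|$. Otherwise $y_1\le c'$, so $\|x\|\ge3A$ and $\nabla y_1=-x/\|x\|$. In that case

$$\|G\|\ge-\frac{\langle G,x\rangle}{\|x\|}\ge g_1-\frac{\|g\|}6,\qquad \|G\|\ge\|g\|-2g_1.$$

In both cases $\|G\|\ge\|g\|/5\gtrsim1$. Therefore $\|\nabla f\|\gtrsim1$ wherever $\tau\le\bar t$, and $\nabla f\ne0$ wherever $f>0$.

*Hidden coordinates.* Let $f_k$ be obtained from $f$ by setting $y_i=0$ for $i>k+1$. For a sufficiently small $\zeta>0$, independent of $n$, we claim that

$$|\langle U_i,x\rangle|\le\zeta\|x\|\ \text{ for all }i>k\quad\Longrightarrow\quad\tau(y(x))<\bar t\ \text{ and }\ f=f_k\text{ near }x \tag{16}$$

whenever $1\le k<N$. For $\|x\|\le1/(5\zeta)$, this follows from Lemma 4.4.

Otherwise $y_1<-\|x\|/2$, and the time $t'$ defined by $u_{\mathrm{root},1}(t')=b+1+y_1/r_N$ is negative. By (14), $\tau\le t'$, whatever the other coordinates are. At times $t\le t'$, only the faces of the root depend on $y$. Those with $|y_i|\le\|x\|/4$ have argument at most $b+1+(y_1-y_i)/r_N<0$. This proves (16).

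Now draw the $U_i$ uniformly at random. Consider the run in which the $k$th evaluation, at $x^{(k)}$, is answered with $f_k$. Then $x^{(k)}$ depends only on $U_2,\dots,U_k$ and on the randomness of the method. Given these, each $U_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $n-N$.

By Chebyshev's inequality and a union bound, the hypothesis of (16) fails for some $k<N$ with probability at most $N^2/(\zeta^2(n-N))$. This is at most $1/2$ for large $n$. When it does not fail, the run agrees with the true run on $f$, and the first $N-1$ gradients have norm $\gtrsim1$. By averaging, some fixed choice of the $U_i$ has this property with probability at least $1/2$.

*Scaling.* Rescale $f$ and $x$ by factors $b^{\mathcal O(1)}$, so that $L\le1$ and these gradient norms exceed $1$. The initial distance and gap are then at most $b^{\nu/\gamma+C}$, with $C$ depending only on $p$.

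Choose $\nu$ with $\nu/(\nu/\gamma+C)>\theta$. Given a large $M$, take the largest integer $b$ with $b^{\nu/\gamma+C}\le M$. Then $N-1=b^\nu-1\ge M^\theta$. □

Theorems 3.4 and 4.5 together give the main result.

**Corollary 4.6.** *Fix $p\ge2$. Under Assumptions 2.1 and 2.2, consider the optimal worst-case expected number of evaluations, over randomized methods and uniformly in $n$, for reaching $\|\nabla f(x)\|\le\epsilon$. As $\epsilon\to0$, it equals*

$$\Big(\frac{LR^p}{\epsilon}\Big)^{\frac4{4p+1}+o(1)}\quad\text{given }\|x_0-x_*\|\le R,$$

*and*

$$\Big(\frac{L\Delta^p}{\epsilon^{p+1}}\Big)^{\frac4{4p+1}+o(1)}\quad\text{given }f(x_0)-\inf f\le\Delta.$$

For methods that use Hessians ($p=2$), this has three consequences.

- Given $\Delta$, the exponent is $4/3$. This improves on the exponent $3/2$ of cubic regularization, which is optimal without quasiconvexity. Neither bounded sublevel sets nor a minimizer is required.
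- Given $R$, the exponent is $4/9$. This is below the exponent $1/2$ in the bounds for unaccelerated cubic regularization on convex functions.
- The accelerated convex exponents $2/7$ and $6/7$ are unattainable, even when all stationary points are global minimizers.

## 5. Conclusions

For every order $p\ge2$, we determined the exponent of the randomized, dimension-free evaluation complexity of making the gradient of a quasiconvex function small. Under a bound on the optimality gap, it lies strictly between the convex and nonconvex exponents.

The upper and lower bounds agree up to a factor $M^{o(1)}$, which we have not tried to minimize. The lower bound also covers deterministic methods, whereas the upper bound uses the random choice in Step 1 of Algorithm 3.1. The method treats its polynomial subproblems as exactly solvable, and we leave open whether the same evaluation count can be reached with efficient linear algebra when $p=2$.
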